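# Confluent Features: An Exact Condition for Global Convergence of Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the feature matrices for which reward order preservation implies global convergence of Softmax policy gradient (PG), in finite-arm bandits with distinct rewards. **First**, we show that the non-domination condition proposed for this purpose by Mei et al. is neither sufficient nor necessary. **Second**, we replace it by a condition that we call *confluence*, and prove a dichotomy. **(i)** With confluent features, Softmax PG converges from every initialization, at rate $O(1/t)$, for every reward whose order the features preserve. **(ii)** With any other features, there is a linearly realizable reward on which it fails from some initialization, whatever the learning rate. No genericity is assumed, and confluence can be tested in polynomial time. **Third**, for a single order-preserved reward, we give a sufficient condition that is weaker than that of Lin et al. and is necessary for almost every feature matrix.

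## 1 Introduction

Softmax PG is globally convergent when every action has its own parameter [3, 4]. With log-linear policies it can fail, even if the reward is exactly linear in the features. Mei et al. [1] identified *reward order preservation* as the relevant link between features and rewards. Their main theorem asserts global convergence when order preservation is combined with a condition on the features alone, called non-domination. We ask for the weakest feature condition that can play this role, and find that

> *order preservation guarantees global convergence exactly when the features are confluent, and assuming linear realizability instead does not enlarge this class.*

The closest subsequent work is by Lin et al. [2]. They replace non-domination by inequalities over triples of actions, and they also treat stochastic updates, which we do not. Their inequalities are sufficient, but can fail for features as simple as the vertices of a cube. Other recent work studies how long PG can stall [5, 6], or adds entropy regularization [7]. To our knowledge, no earlier condition is both necessary and sufficient, and [1] leaves an exact characterization open.

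We contribute the following results.

- **(i)** Non-domination does not imply global convergence, even for realizable rewards. Theorem 1 and Corollary 1 of [1] therefore need a different hypothesis (Proposition 1).
- **(ii)** Confluence is the exact hypothesis for both statements (Theorem 1). It holds for one-hot, product, grid and permutation features. It fails for generic features when $3\le d\le K-2$ (Corollary 1), so a useful characterization has to cover degenerate matrices.
- **(iii)** For a fixed reward, we give a condition that depends only on the features and the reward order. It covers the exact-gradient setting of [2] and is necessary for almost every feature matrix (Theorem 2).

Several ideas in the proofs come from elsewhere. Our decomposition into layers adapts the recursive max-margin construction of Soudry et al. [8] for degenerate classification data. The alignment argument behind Theorem 2 is in the spirit of Ji and Telgarsky [9]. The balances in that theorem extend the locally optimal tokens of Tarzanagh et al. [10] to weights of both signs. Failing trajectories are found by a discrete form of Ważewski's principle [11]. The word "confluent" is borrowed from Duffin [12], who used it for electrical networks whose current directions do not depend on the resistances.

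## 2 Settings

There are $K\ge2$ actions. Their features $x_1,\dots,x_K\in\mathbb R^d$ are distinct and form the rows of $X$. As in [2], a *reward* is a vector $r\in\mathbb R^K$ with distinct entries, and $a^*$ is its maximizer. Let $\pi_\theta=\mathrm{softmax}(X\theta)$ and $J(\theta)=\pi_\theta^\top r$. Softmax PG is the iteration
$$\theta_{t+1}=\theta_t+\eta\nabla J(\theta_t),\qquad \nabla J(\theta)=X^\top(\mathrm{diag}(\pi_\theta)-\pi_\theta\pi_\theta^\top)r .$$

We say that $X$ *preserves the order* of $r$ if some $w$ satisfies $\langle w,x_j\rangle>\langle w,x_k\rangle$ whenever $r(j)>r(k)$. The reward is *realizable* if $r=Xw$ for some $w$.

Our positive results use learning rates
$$0<\eta<\frac{8}{\big(\max_j r(j)-\min_j r(j)\big)\,\max_{j,k}\|x_j-x_k\|^2}.\tag{1}$$
This includes the range $\eta<4/(9\|r\|_\infty\lambda_{\max}(X^\top X))$ used for exact gradients in [1, 2].

Whenever an action $i$ is fixed, we write
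$$z_j=x_j-x_i,\qquad c_j=r(j)-r(i)\qquad(j\ne i).$$
Since $\sum_j\pi_\theta(j)(r(j)-J(\theta))=0$, the gradient is
$$\nabla J(\theta)=\sum_{j\ne i}\pi_\theta(i)\,\big(r(j)-J(\theta)\big)\,e^{\langle z_j,\theta\rangle}z_j.\tag{2}$$
The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 3 The Limitations of Existing Feature Conditions

### 3.1 Non-domination is Not Sufficient

Non-domination requires $\langle x_j,x_j\rangle>\langle x_j,x_k\rangle$ for all $k\ne j$. Translating all features changes this condition but leaves the algorithm unchanged. Failures on obtuse triangles appear in [1, Proposition 2] and [2], and every triangle can be translated onto a circle centered at the origin. This suggests the following example.

**Proposition 1.** *Let $x_1=(-3,4)$, $x_2=(3,4)$, $x_3=(0,5)$, and $r=X(-1,-4)^\top=(-13,-19,-20)^\top$. These features satisfy non-domination. For every $\eta>0$ and every $\theta_1$ near $(1,2)$, we have $\pi_{\theta_t}(a^*)\le 1/100$ for all $t$.*

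All proofs are in the appendix.

### 3.2 Neither Existing Condition is Necessary

Lin et al. [2, Assumption 4] require that, whenever $r(a)>r(b)$ and $r(a)>r(k)$,
$$\langle x_a-x_b,\ x_{a^*}-x_k\rangle\ge0,\quad\text{strictly if } a=a^* \text{ or } b=k.\tag{3}$$

**Example 1.** Take the features $\{0,1\}^3$ and $r=X(4,2,1)^\top$. The zero feature violates non-domination. For $x_a=(1,0,0)$, $x_b=(0,1,1)$ and $x_k=0$, the left side of (3) equals $-1$. Nevertheless, the next section shows that Softmax PG converges globally on these features for every order-preserved reward.

## 4 Exact Characterizations of Global Convergence

### 4.1 Confluence is Necessary and Sufficient

**Intuition.** Suppose the policy is almost one-hot at $i$. By (2), better actions pull $\theta$ along $z_j$ and worse actions push it along $-z_j$. To stay near $i$ forever, $\theta$ must move away from the closest competitors at a common speed. It therefore moves along $-p$, where $p$ is the perpendicular from $x_i$ to their affine hull.

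For the update to point this way, $p$ must be a combination of the $z_j$ with positive weights on worse actions and negative weights on better ones. We rule out the negative weights. Competitors of weight zero are decided on a slower time scale, which makes the condition recursive.

**Definition 1 (Confluent family).** The empty family is confluent. For a finite nonempty family of vectors $(z_j)_{j\in R}$, let $p$ be the point of least norm in its affine hull. The family is *confluent* if:

- **(a)** $p\neq0$.
- **(b)** Every representation of $p$ as a linear combination of a linearly independent subfamily has nonnegative coefficients.
- **(c)** The family $(\Pi z_j)_{j\in R\setminus S}$ is confluent. Here $S$ is the set of indices with a positive coefficient in some representation in (b), and $\Pi$ is the orthogonal projection onto $\mathrm{span}\{z_j:j\in S\}^\perp$.

Call $i$ a *vertex action* if $x_i$ is a vertex of the convex hull of the features. An action $j\neq i$ is *visible* from $i$ if the open segment from $x_i$ to $x_j$ misses $\mathrm{conv}\{x_k:k\ne i\}$. Equivalently, $z_j$ is not a nonnegative combination of the $z_k$ with total weight greater than one. On each extreme ray of $\mathrm{cone}\{z_k\}$ the shortest $z_j$ is visible, so the visible differences generate this cone.

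**Definition 2 (Confluent features).** $X$ is *confluent* if, for every vertex action $i$, the vectors $z_j$ with $j$ visible from $i$ form a confluent family.

**Theorem 1 (Reward order preservation, confluent features).** *Let $X$ be any matrix with distinct rows.*

**(i)** *Suppose $X$ is confluent and preserves the order of $r$. Then for every $\eta$ satisfying (1) and every $\theta_1$, we have $\pi_{\theta_t}(a^*)\to1$ and*
$$\limsup_{t\to\infty}\ t\,\big(r(a^*)-J(\theta_t)\big)\le\frac1{\eta\,\delta^2},\qquad \delta=\mathrm{dist}\big(x_{a^*},\mathrm{conv}\{x_j:j\ne a^*\}\big).\tag{4}$$

**(ii)** *Suppose $X$ is not confluent. Then there are a realizable reward and a sub-optimal action $i$ such that, for every $\eta>0$, some initialization gives $\pi_{\theta_t}(i)\to1$.*

The next two results describe both sides of the dichotomy.

**Proposition 2.** *The following feature sets are confluent:*

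1. *all concatenations of one-hot vectors of prescribed lengths, including the tabular features;*
2. *the grid $\{0,\dots,n\}^d$;*
3. *all permutations of $(1,\dots,d)$;*
4. *the vectors $\pm e_1,\dots,\pm e_d$;*
5. *the vertices of a convex quadrilateral with perpendicular diagonals.*

*The indicator vectors of the two-element subsets of $\{1,\dots,5\}$ are not confluent.*

Item 5 shows that the convergence of Softmax PG claimed for Examples 1 and 3 of [1] does hold under (1). The last statement shows that Softmax PG can fail to select the best two of five items, even with additive rewards.

**Corollary 1 (Generic features fail).** *Let $3\le d\le K-2$, and suppose that no $d+1$ features lie in an affine hyperplane. Then $X$ is not confluent, so Softmax PG fails to converge globally on some realizable reward.*

**Proof idea.** The proof of Theorem 1 has three parts. **First**, order preservation forces a one-hot limit. This step is due to [1] (see also [2]), and we only enlarge the range of learning rates.

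**Lemma 1.** *If $X$ preserves the order of $r$ and (1) holds, then $\pi_{\theta_t}(i)\to1$ for some vertex action $i$.*

**Second**, confluence forces the update direction to converge to that of $-p$, and forces every action in $S$ to be worse than $i$. After projection by $\Pi$, the remaining actions obey a recursion of the same form. By induction every visible action is worse than $i$, so $i=a^*$.

**Third**, for the converse, we choose a linear reward that makes one face of competitors slightly better than $i$. We show that if no such reward traps the algorithm, then the features are confluent. The trap may be a saddle, so the initialization is found by a degree argument.

### 4.2 Absence of Balances Characterizes Convergence for a Fixed Reward

Features that are not confluent may still work for a particular reward. A *balance* at action $i$ is a vector $(\lambda_j)_{j\ne i}$ such that, with $p=\sum_j\lambda_jz_j$,
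$$\sum_j\lambda_j=1,\qquad \lambda_jc_j\le0,\qquad \langle p,z_j\rangle\ge\|p\|^2\ \text{ for all } j\ne i,\text{ with equality if }\lambda_j\ne0.$$
This notion depends on $r$ only through its order.

**Theorem 2 (Balance condition).** *Suppose $X$ preserves the order of $r$.*

**(i)** *If no sub-optimal action has a balance, then the conclusions of Theorem 1(i) hold. This hypothesis is implied by (3).*

**(ii)** *For $X$ outside a Lebesgue null set that does not depend on $r$, the converse holds: if $i$ has a balance, then for every $\eta>0$ some initialization gives $\pi_{\theta_t}(i)\to1$.*

## 5 Discussions

**Checking confluence.** Condition (b) ranges over exponentially many subfamilies. Classical results on series–parallel networks [12, 13, 14] make enumeration unnecessary.

**Proposition 3.** *Confluence of a rational matrix $X$ can be decided in polynomial time.*

**Scope.** Our results concern exact gradients and distinct rewards. As in [1], global convergence means convergence from every initialization, and we do not claim that the failing initializations in Theorems 1 and 2 have positive measure. The rate (4) is asymptotic, so it is consistent with the long plateaus found in [5, 6].

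## 6 Conclusions and Future Work

Confluence is the exact feature condition under which order preservation implies global convergence of Softmax PG, and it is also the exact condition under realizability. For one fixed order-preserved reward, our characterization is exact outside a null set of features. Removing that exception, allowing tied rewards, and extending the positive results beyond the learning rates in (1) remain open.

## References

[1] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS 2023; arXiv:2504.02130.

[2] M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155.

[3] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

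[4] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML 2020.

[5] S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: a categorization of imperfect rewards for policy gradient. arXiv:2604.25872.

[6] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467.

[7] Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.

[8] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[9] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS 2020.

[10] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.

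[11] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. Ann. Soc. Polon. Math. 20, 1947.

[12] R. J. Duffin. Topology of series-parallel networks. J. Math. Anal. Appl. 10, 1965.

[13] T. Brylawski. A combinatorial model for series-parallel networks. Trans. AMS 154, 1971.

[14] T. Zaslavsky. Facing up to arrangements. Mem. AMS 154, 1975.

## A Proofs for Main Results

### A.1 Dynamics Near a One-hot Policy

**Proof of Lemma 1.** With $\mu=X^\top\pi_\theta$, differentiation gives
$$\nabla^2J(\theta)=\sum_j\pi_\theta(j)\,(r(j)-J(\theta))\,(x_j-\mu)(x_j-\mu)^\top.$$
A random variable with range $D$ has variance at most $D^2/4$. Hence $J$ is $\beta$-smooth, where $2/\beta$ is the upper bound in (1). It follows that $J(\theta_t)$ increases to a limit and $\nabla J(\theta_t)\to0$.

For an order-preserving $w$, the covariance identity of [1] reads
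$$\langle w,\nabla J(\theta)\rangle=\sum_{j<k}\pi_\theta(j)\pi_\theta(k)\,(r(j)-r(k))\,\langle w,x_j-x_k\rangle .$$
Every term is positive, so $\pi_{\theta_t}(j)\pi_{\theta_t}(k)\to0$ for $j\ne k$. Thus all limit policies are one-hot. They coincide, because $J(\theta_t)$ converges and rewards are distinct. The limiting action is eventually the unique maximizer of $\langle x_j,\theta_t\rangle$, so it is a vertex action. ∎

For the induction we need a class of recursions that is closed under projection. Call a nonempty family $(z_j,c_j)_{j\in R}$ *separable* if some $w$ has $c_j\langle w,z_j\rangle>0$ for all $j$. A sequence $(\theta_t)$ *sinks* for this family if, for some bounded sequence $\gamma_t>0$,
$$\epsilon_t:=\sum_{j\in R}e^{\langle z_j,\theta_t\rangle}\to0,\qquad \theta_{t+1}-\theta_t=\gamma_t\sum_{j\in R}(c_j+o(1))\,e^{\langle z_j,\theta_t\rangle}z_j .$$
Order preservation makes $(z_j,c_j)_{j\ne i}$ separable. By (2), a PG trajectory with $\pi_{\theta_t}(i)\to1$ sinks for this family, with $\gamma_t=\eta$.

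**Lemma 2.** *Let $(\theta_t)$ sink for a separable family, and put $f(\theta)=\sum_jc_je^{\langle z_j,\theta\rangle}$. Then $-f(\theta_t)\asymp\epsilon_t$ for large $t$. For such $t$ define*
$$g_t=\log(-f(\theta_t)),\qquad \lambda_{t,j}=\frac{c_je^{\langle z_j,\theta_t\rangle}}{f(\theta_t)},\qquad m_t=\sum_j\lambda_{t,j}z_j,\qquad s_t=\gamma_te^{g_t}.$$
*Then $\lambda_t$ is bounded, $\|m_t\|\asymp1$, $s_t\to0$, $\sum_ts_t=\infty$, and*
$$\theta_{t+1}-\theta_t=-s_t(m_t+o(1)),\qquad g_{t+1}-g_t=-s_t(\|m_t\|^2+o(1)).\tag{5}$$

*Proof.* Pairing $\nabla f$ with $w$ shows that $\|\nabla f(\theta_t)\|\asymp\epsilon_t$. The step is $\gamma_t(\nabla f(\theta_t)+o(\epsilon_t))$. It tends to zero, and the Hessian of $f$ is $O(\epsilon_t)$ along it. Therefore
$$f(\theta_{t+1})-f(\theta_t)=\gamma_t\|\nabla f(\theta_t)\|^2(1+o(1))\asymp\gamma_t\epsilon_t^2 .$$
Also $|\epsilon_{t+1}-\epsilon_t|=O(\gamma_t\epsilon_t^2)$. So for some $c>0$ and all large $t$,
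$$f(\theta_{t+1})-f(\theta_t)\ge c\,(\epsilon_t-\epsilon_{t+1}).$$
Both $f(\theta_t)$ and $\epsilon_t$ tend to zero, so summing from $t$ to infinity gives $-f(\theta_t)\ge c\,\epsilon_t$. The reverse bound is immediate.

Hence $\lambda_t$ is bounded. The identity $\nabla f(\theta_t)=-e^{g_t}m_t$ now gives $\|m_t\|\asymp1$ and (5). Finally, $g_t\to-\infty$ forces $s_t\to0$ and $\sum_t s_t=\infty$. ∎

We will repeatedly use the following consequences of the definitions:
$$\sum_j\lambda_{t,j}=1,\qquad\lambda_{t,j}c_j<0,\qquad \langle z_j,\theta_t\rangle=g_t+\log|\lambda_{t,j}/c_j| .\tag{6}$$

### A.2 Sufficiency of Confluence

**Lemma 3.** *Suppose $(z_j,c_j)_{j\in R}$ is separable, $(z_j)_{j\in R}$ is confluent, and some sequence sinks. Then $c_j<0$ for all $j\in R$.*

*Proof.* We use induction on $|R|$. Let $p,S,\Pi$ be as in Definition 1, and put $v_j=z_j-p$. Every $v_j$ is orthogonal to $p$, so the coefficients of any representation of $p$ sum to one. Averaging the representations in (b) gives
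$$p=\sum_{j\in S}\alpha_jz_j,\qquad \sum_{j\in S}\alpha_jv_j=0,\qquad\text{with all }\alpha_j>0.$$
On $W=\mathrm{span}\{v_j:j\in S\}$, the function $\Psi(\xi)=\sum_{j\in S}|c_j|e^{\langle v_j,\xi\rangle}$ is therefore strictly convex and coercive. Let $\xi^*$ be its minimizer, and let $\xi_t$ be the projection of $\theta_t$ onto $W$.

**First part: signed representations.** The polyhedron
$$\Lambda=\Big\{\lambda\in\mathbb R^R:\ \sum_j\lambda_jz_j=p,\ \ \lambda_jc_j\le0\text{ for all }j\Big\}$$
is bounded, since on it $\sum_j|\lambda_j||\langle w,z_j\rangle|=-\langle w,p\rangle$. Its vertices have linearly independent supports. By (b), every $\lambda\in\Lambda$ is nonnegative and supported in $S$.

**Second part: subsequences with $m_t\to p$.** Put $G_t=g_t-\langle p,\theta_t\rangle$. Since $\langle p,m_t\rangle=\|p\|^2$, equations (5) and (6) give
$$G_{t+1}-G_t=-s_t\big(\|m_t-p\|^2+o(1)\big),\qquad \langle v_j,\theta_t\rangle=G_t+\log|\lambda_{t,j}/c_j|.\tag{7}$$
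Averaging the second identity with weights $\alpha_j$ yields
$$G_t=-\sum_{j\in S}\alpha_j\log|\lambda_{t,j}/c_j|.\tag{8}$$
In particular, $G_t$ is bounded below.

Consider a subsequence along which $m_t\to p$, and refine it so that $\lambda_t\to\lambda$. Then $\lambda\in\Lambda$. Averaging the second identity in (7) with weights $\lambda_j$ shows that $G_t$ has a finite limit $G$ along this subsequence. By (8), $\lambda_j\ne0$ for every $j\in S$. By the first part, $\lambda_j>0$ and $c_j<0$ on $S$, and $\lambda_j=0$ off $S$.

By (7), $\xi_t$ converges along the subsequence to a point $\xi$ with $|c_j|e^{\langle v_j,\xi\rangle}=e^G\lambda_j$ for $j\in S$. Hence $\nabla\Psi(\xi)=0$, so $\xi=\xi^*$ and $G=G^*:=\log\Psi(\xi^*)$. These limits do not depend on the refinement. Thus, along every subsequence with $m_t\to p$,
$$G_t\to G^*,\qquad \xi_t\to\xi^*,\qquad \lambda_{t,j}\to0\quad(j\notin S).\tag{9}$$

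**Third part: the whole sequence.** Fix $\zeta>0$. By (7) and (9), there is $b>0$ such that for all large $t$,
$$|G_t-G^*|\ge\zeta\quad\Longrightarrow\quad G_{t+1}-G_t\le-bs_t .$$
If $G_t\le G^*-\zeta$ at such a time, then $G_t\to-\infty$, which is impossible. Above $G^*+\zeta$, the sequence decreases until it falls below that level. Its increments tend to zero, so it eventually stays below $G^*+2\zeta$. Hence $G_t\to G^*$.

By (5) and (6), $\|m_{t+1}-m_t\|=O(s_t)$. Suppose that $\|m_t-p\|\ge b'>0$ infinitely often. After each such time, $\|m_t-p\|\ge b'/2$ throughout an interval on which $\sum s_t$ exceeds a fixed positive constant. By (7), $G_t$ then drops by a fixed amount at arbitrarily late times, contradicting its convergence. Therefore $m_t\to p$, the limits (9) hold along the whole sequence, and $c_j<0$ on $S$.

**Fourth part: projection.** If $S=R$ we are done. Otherwise, $\mathrm{span}\{z_j:j\in S\}=\mathbb Rp\oplus W$ gives
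$$\langle z_j,\theta_t\rangle=\langle p,\theta_t\rangle+\langle v_j,\xi_t\rangle+\langle\Pi z_j,\Pi\theta_t\rangle .$$
For $j\notin S$, the last term tends to $-\infty$ by (7) and (9). Applying $\Pi$ to the recursion removes the terms in $S$. Hence $(\Pi\theta_t)$ sinks for the family
$$\big(\Pi z_j,\ c_je^{\langle v_j,\xi^*\rangle}\big)_{j\in R\setminus S},$$
with step sizes $\gamma_te^{\langle p,\theta_t\rangle}\le\gamma_t\epsilon_t$.

This family is separable. If it were not, Gordan's alternative would give a nonzero $\mu\in\mathbb R^{R\setminus S}$ with $\mu_jc_j\le0$ and $\sum_{j\notin S}\mu_j\Pi z_j=0$. Write $\sum_{j\notin S}\mu_jz_j=\sum_{j\in S}\nu_jz_j$. For small $\varepsilon>0$, the vector $(\alpha-\varepsilon\nu,\varepsilon\mu)$ would lie in $\Lambda$ without being supported in $S$, contradicting the first part.

By (c) and the induction hypothesis, $c_j<0$ on $R\setminus S$. ∎

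**Proof of Theorem 1(i).** Take $i$ from Lemma 1 and apply Lemma 2 to all $j\ne i$. If $j$ is not visible, then $z_j$ is a nonnegative combination of total weight $1+\kappa$ for some $\kappa>0$. Hence
$$e^{\langle z_j,\theta_t\rangle}\le\epsilon_t^{1+\kappa}\asymp s_te^{\kappa g_t}\asymp e^{\kappa g_t}-e^{\kappa g_{t+1}},$$
which is summable. Let $h_t$ be the total contribution of the invisible actions to step $t$ in (2). The sequence $\theta_t+\sum_{u\ge t}h_u$ differs from $\theta_t$ by $o(1)$, so it sinks for the visible family.

By Lemma 3, $\langle w,z_j\rangle<0$ for every visible $j$, where $w$ preserves the order. The visible differences generate all the others, so $i=a^*$.

Now every $c_j$ is negative, so $m_t\in\mathrm{conv}\{z_j\}$ and $\|m_t\|\ge\delta$. By (5),
$$e^{-g_{t+1}}-e^{-g_t}\ge e^{-g_t}(g_t-g_{t+1})\ge\eta(\delta^2-o(1)).$$
Since $r(a^*)-J(\theta_t)=\pi_{\theta_t}(a^*)e^{g_t}$, summing proves (4). ∎

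### A.3 Constructing a Trapped Trajectory

**Lemma 4.** *Fix $r$ and $i$. Suppose $\mathbb R^d$ is the orthogonal sum of lines $\mathbb Rp_1,\dots,\mathbb Rp_L$ and possibly trivial subspaces $W_0,\dots,W_L$. Write $z_j=\sum_k\kappa_{jk}p_k+v_j$ with $v_j\in W_0+\dots+W_L$. Suppose there are disjoint sets of actions $S_1,\dots,S_L$ such that:*

- **(L1)** *For $j\in S_l$, we have $z_j=p_1+\dots+p_l+v_j$ and $v_j\in W_1+\dots+W_l$.*
- **(L2)** *Every other $j\neq i$ has $\kappa_{j1}=\dots=\kappa_{j,l-1}=1<\kappa_{jl}$ for some $l$.*
- **(L3)** *There is $\xi^*\in W_1+\dots+W_L$ at which each function $F_l(\xi)=\sum_{j\in S_l}c_je^{\langle v_j,\xi\rangle}$ is negative, has zero gradient along $W_l$, and has a nonsingular Hessian $A_l$ along $W_l$.*

*Then for every $\eta>0$, some initialization gives $\pi_{\theta_t}(i)\to1$.*

*Proof.* **First part: a region.** Let $a_l=\langle p_l,\theta\rangle$ and $b_l=\eta e^{a_1+\dots+a_l}$. Let $y_l$ be the projection of $\theta-\xi^*$ onto $W_l$, and put $y=\sum_l y_l$. For $l\ge1$, split $y_l=y_l^++y_l^-$ along the positive and negative eigenspaces of $A_l$. Choose $\sigma>0$ below the absolute values of all these eigenvalues. Choose $\kappa>0$ with $4\kappa\le\kappa_{jl}-1$ for all pairs $(j,l)$ in (L2).

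Let $\Omega$ be the closed region defined by
$$a_L\le-M,\qquad a_l\le Ma_{l+1}\ \ (l<L),\qquad \|y_0\|+e^{\kappa a_L}\le1,\qquad \|y_l^\pm\|\le\rho_l\ \ (l\ge1).$$
On $\Omega$, the gradient of $F_l$ along $W_l$ satisfies
$$\nabla_lF_l(\xi^*+y)=A_ly_l+O(\rho_l^2+\rho_1+\dots+\rho_{l-1}).$$
Choose $\rho_L,\dots,\rho_1>0$, in this order, so small that this error has norm at most $\sigma\rho_l/4$ and $F_l(\xi^*+y)\le F_l(\xi^*)/2$. We then take $M$ large. Below, $o(1)$ refers to $M\to\infty$, uniformly on $\Omega$.

**Second part: one step.** On $\Omega$ we have $|a_k|\le|a_l|/M$ for $k>l$. So every action in (L2) satisfies
$$\eta e^{\langle z_j,\theta\rangle}=O(b_Le^{2\kappa a_L}).$$
It follows that $1-\pi_\theta(i)=O(e^{a_1})$, and the coefficients $\pi_\theta(i)(r(j)-J(\theta))$ in (2) are $c_j+o(1)$.

Actions in $S_k$ do not move $a_l$ or $y_l$ when $k<l$. When $k>l$, they contribute $O(b_k)=O(e^{-M}b_l)$. Writing $\Delta$ for the change in one step, we obtain for $l\ge1$
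$$\Delta a_l=b_l\big(\|p_l\|^2F_l(\xi^*+y)+o(1)\big),\qquad \Delta y_l=b_l\big(\nabla_lF_l(\xi^*+y)+o(1)\big),$$
and $\|\Delta y_0\|=O(b_Le^{2\kappa a_L})$.

Thus $-\Delta a_l\asymp b_l$. Since $Mb_{l+1}\le Me^{-M}b_l$, the constraints on the $a_l$ are preserved. The decrease of $e^{\kappa a_L}$ has order $b_Le^{\kappa a_L}$ and exceeds $\|\Delta y_0\|$, so the constraint on $y_0$ is preserved.

For large $M$ we also have $\|\Delta y_l-b_lA_ly_l\|\le b_l\sigma\rho_l/2$ and $b_l\|A_l\|\le1$. Hence
$$\|y_l^-+\Delta y_l^-\|\le(1-b_l\sigma)\rho_l+b_l\sigma\rho_l/2\le\rho_l ,$$
while $\|y_l^+\|=\rho_l$ implies
$$\|y_l^++\Delta y_l^+\|\ge(1+b_l\sigma)\rho_l-b_l\sigma\rho_l/2\ge\rho_l .$$
All of these conclusions remain true with any learning rate in $[0,\eta]$.

**Third part: choosing the initialization.** Let $Q$ be the product of the balls $\{\|y_l^+\|\le\rho_l\}$. If $Q$ is a point, then $\Omega$ is invariant. Otherwise, for $s\in[0,1]$, let $\Phi_s$ take a PG step with learning rate $s\eta$ and then project each $y_l^+$ onto its ball. By the second part, $\Phi_s$ maps $\Omega$ into itself and preserves the property $y^+\in\partial Q$.

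Fix admissible initial values of all other coordinates, and a horizon $T$. The map from the initial $y^+$ to its value after $T$ applications of $\Phi_s$ sends $(Q,\partial Q)$ into itself. It is jointly continuous in $s$ and $y^+$, and it is the identity at $s=0$. At $s=1$ it therefore has degree one and takes the value $0$. The corresponding orbit never meets $\partial Q$, so the projections never act, and it is a true PG orbit.

The sets of initial $y^+\in Q$ whose PG orbit stays in $\Omega$ for $T$ steps are thus nonempty, compact and nested. So some orbit stays in $\Omega$ forever. Along any such orbit $-\Delta a_1\asymp e^{a_1}$, which gives $a_1\to-\infty$ and $\pi_{\theta_t}(i)\to1$. ∎

### A.4 Necessity of Confluence

**Proof of Theorem 1(ii).** Fix a vertex action $i$. Say that a reward *traps* if $i$ is sub-optimal and the conclusion of Lemma 4 holds. We assume that no realizable reward traps, and prove that the family visible from $i$ is confluent.

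**First part: layers.** Start with $R_1=\{j:j\ne i\}$. While $R_l\ne\emptyset$, define:

- $\Pi_l$, the orthogonal projection onto $\mathrm{span}\{z_j:j\in S_1\cup\dots\cup S_{l-1}\}^\perp$;
- $p_l$, the point of least norm in $\mathrm{conv}\{\Pi_lz_j:j\in R_l\}$;
- $T_l=\{j\in R_l:\langle p_l,z_j\rangle=\|p_l\|^2\}$;
- $S_l\subseteq T_l$, the indices with positive weight in some convex representation of $p_l$;
- $R_{l+1}=T_l\setminus S_l$.

Let $L$ be the last index. We have $\langle p_l,z_j\rangle\ge\|p_l\|^2$ on $R_l$. By averaging, $p_l$ has a convex representation that is positive on all of $S_l$.

Each $p_l$ is nonzero. For $l=1$ this holds because $i$ is a vertex action. If $p_l\ne0$ and $p_{l+1}=0$, then a convex combination of the $\Pi_lz_j$ with $j\in R_{l+1}$ lies in $\mathrm{span}\{\Pi_lz_j:j\in S_l\}$. Perturbing the positive representation of $p_l$ by this relation gives a nonnegative representation on $T_l$ that uses an index outside $S_l$. Pairing with $p_l$ shows that its weights sum to one, contradicting the definition of $S_l$.

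Let $W_l=\mathrm{span}\{\Pi_lz_j-p_l:j\in S_l\}$, and let $W_0$ be the orthogonal complement of all the $p_l$ and $W_l$. Since $\mathrm{span}\{\Pi_lz_j:j\in S_l\}=\mathbb Rp_l\oplus W_l$, this is an orthogonal decomposition. It satisfies (L1), and the actions in $R_l\setminus T_l$ satisfy (L2).

We record two facts about (L3).

- **(F1)** If $c_j<0$ on $S_l$, then its level-$l$ requirement can be met for any values of the earlier components of $\xi^*$. Indeed, the vectors $\Pi_lz_j-p_l$, $j\in S_l$, span $W_l$ and have a vanishing combination with positive coefficients. So $-F_l$ is positive and coercive along $W_l$, with positive definite Hessian.
- **(F2)** Condition (L3) persists under small changes of the $c_j$, by the implicit function theorem applied one level at a time.

Vectors $w$ for which $Xw$ has distinct entries are dense. By (F2) and Lemma 4, we reach a contradiction whenever we find $w$ such that $c_j=\langle w,z_j\rangle$ satisfies (L3) and some $c_j$ is positive.

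**Second part: the layers are faces.** Every extreme ray of the pointed cone $C=\mathrm{cone}\{z_j\}$ contains some $z_j$ with $j\in\bigcup_l S_l$. Otherwise, take $w_0$ vanishing on that ray and negative on the rest of $C$. For small $\varepsilon>0$, the functional $w_0+\varepsilon p_1$ is positive on the ray and negative on every $S_l$. By (F1), this is a contradiction.

Hence $T_1$ generates $C$. Pairing with $p_1$ then shows that $T_1$ is exactly the set of visible actions. Moreover, every vertex of $P=\mathrm{conv}\{z_j:j\in T_1\}$ has its index in $\bigcup_lS_l$.

Call a subset of $T_1$ a *face* if it consists of all indices whose $z_j$ lie on some face of $P$. Suppose $T_{l-1}$ is a face and $l\le L$. Its vertices belong to $S_{l-1}\cup T_l$. The functional $\langle p_l,\cdot\rangle/\|p_l\|^2$ equals $0$ on $S_{l-1}$ and $1$ on $T_l$, so it is at most $1$ on $T_{l-1}$. It is at least $1$ on $R_l$. Therefore $R_l=T_l$, and this set is a face.

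By induction, $T_l=S_l\cup\dots\cup S_L$ is a face for every $l$. So is $S_l$, which is the preimage in $T_l$ of the smallest face of $\mathrm{conv}\{\Pi_lz_j:j\in T_l\}$ containing $p_l$.

**Third part: no face can be omitted.** We claim that there is no nonempty face $E\subseteq S_l$ for which
$$p_l=\sum_{j\in S_l\setminus E}\alpha_j\Pi_lz_j\qquad\text{with all }\alpha_j>0.\tag{10}$$
Suppose there is one, and put $B=S_l\setminus E$. Choose $w_0$ vanishing on $E$ and negative on $T_1\setminus E$, and let $w=w_0+\varepsilon p_1/\|p_1\|^2$. For $\varepsilon$ near zero, $c_j=\varepsilon$ on $E$ and $c_j<0$ on $T_1\setminus E$. By (F1) and the implicit function theorem, the levels before $l$ have critical points that depend smoothly on $\varepsilon$. Substitute these into $F_l$.

Put $u_j=\Pi_lz_j-p_l$ and $U=\mathrm{span}\{u_j:j\in B\}$. Let $U'$ be the orthogonal complement of $U$ in $W_l$. On $W_l$ we have
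$$F_l=-F_B+\varepsilon F_E,\qquad F_B=\sum_{j\in B}|c_j|e^{\langle v_j,\xi\rangle},\qquad F_E=\sum_{j\in E}e^{\langle v_j,\xi\rangle},$$
and $F_B$ does not depend on the $U'$ component. Consider the equations
$$-\nabla_UF_B+\varepsilon\nabla_UF_E=0,\qquad\nabla_{U'}F_E=0.\tag{11}$$

By (10), $\sum_{j\in B}\alpha_ju_j=0$. So $F_B$ is coercive along $U$, with positive definite Hessian. The $U'$ components of the $u_j$, $j\in E$, span $U'$. They also have a vanishing positive combination, obtained from the positive representation of $p_l$ on $S_l$. So $F_E$ is coercive along $U'$, with positive definite Hessian.

At $\varepsilon=0$, system (11) therefore has a solution, and its Jacobian is block triangular and nonsingular. The solution persists for small $\varepsilon>0$. It is then a critical point of $F_l$ with $F_l<0$. The Hessian of $F_l$ there is the Jacobian of (11) with its $U'$ rows multiplied by $\varepsilon$, so it is nonsingular. The later levels are handled by (F1). Thus (L3) holds while $c_j>0$ on $E$, a contradiction.

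**Fourth part: confluence.** Let $V_l=\mathrm{span}\{z_j:j\in S_l\}$, and consider the affine space $Y=\{y\in V_l:\Pi_ly=p_l\}$. For $\omega\in(0,\infty)^{S_l}$ and $y\in Y$, let $q=q(\omega,y)\in V_l$ be the unique solution of
$$\sum_{j\in S_l}\omega_j\langle q,z_j\rangle z_j=y.$$

We claim that $\langle q,z_j\rangle>0$ for all $j\in S_l$, for every pair $(\omega,y)$. The set of pairs with this property is open. It is closed, because at a boundary pair the zero set of $q$ would be a nonempty face satisfying (10). It is nonempty: take $\omega$ to be positive convex weights for $p_l$ and $y=\sum_j\omega_jz_j$, so that $q$ is the projection of $p_1/\|p_1\|^2$ onto $V_l$. The claim follows by connectedness.

The map $y\mapsto q$ is the restriction of an invertible linear map, and no line in $V_l$ can be positive on every $z_j$, $j\in S_l$. Hence $Y$ is a single point $\bar y$. This means that $\Pi_l$ is injective on $V_l$. As this holds for every $l$, the sum $V_1+\dots+V_L$ is direct.

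Now let $p_l=\sum_{j\in I}\mu_j\Pi_lz_j$, where $I\subseteq T_l$ and the vectors $\Pi_lz_j$, $j\in I$, are independent. Then $\sum_{j\in I}\mu_jz_j-\bar y\in V_1+\dots+V_{l-1}$. Directness and independence give $\mu_j=0$ off $S_l$, and $\sum_{j\in I\cap S_l}\mu_jz_j=\bar y$.

The positive vector $\lambda_j=\omega_j\langle q(\omega,\bar y),z_j\rangle$ minimizes $\sum_{j\in S_l}\lambda_j^2/\omega_j$ subject to $\sum_{j\in S_l}\lambda_jz_j=\bar y$, by the Lagrange conditions. Set $\omega_j=1$ on $I\cap S_l$, and let the other weights tend to zero. The minimum is at most $\|\mu\|^2$, so $\lambda_j\to0$ off $I$. By independence, $\lambda_j\to\mu_j$ on $I\cap S_l$. Thus $\mu\ge0$.

Finally, $p_l$ is the point of least norm in the affine hull of $(\Pi_lz_j)_{j\in T_l}$, and we have verified (a) and (b) for this family. Its set $S$ equals $S_l$, since every convex representation is an average of independent ones. Condition (c) therefore refers to $(\Pi_{l+1}z_j)_{j\in T_{l+1}}$, or to the empty family if $l=L$. Downward induction on $l$ shows that the visible family $(z_j)_{j\in T_1}$ is confluent. ∎

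### A.5 A Fixed Reward

**Proof of Theorem 2. First part: sufficiency.** Take $i$ from Lemma 1, apply Lemma 2, and put $\rho=\liminf_t\|m_t\|>0$. By (5),
$$g_t-g_{t+1}\ge(\rho-o(1))\,\|\theta_{t+1}-\theta_t\|.$$
Summing gives $\limsup_t\|\theta_t\|/|g_t|\le1/\rho$. Choose a subsequence along which $\|m_t\|\to\rho$, $\lambda_t\to\lambda$ and $\theta_t/g_t\to u$. Then $p=\sum_j\lambda_jz_j$ has norm $\rho$, and $\|u\|\le1/\rho$.

Divide the last identity in (6) by $g_t\to-\infty$. This gives $\langle z_j,u\rangle\ge1$, with equality if $\lambda_j\ne0$. Hence $\langle p,u\rangle=1$, and Cauchy–Schwarz forces $u=p/\|p\|^2$. So $\lambda$ is a balance at $i$, and $i=a^*$. The rate follows as in Theorem 1(i).

Next suppose that (3) holds and a sub-optimal $i$ has a balance. Pick $k$ with $\lambda_k>0$, so that $r(k)<r(i)$, and put $h=z_{a^*}-z_k$. The balance gives $\langle p,h\rangle\ge0$. Apply (3) with $(a,b)=(j,i)$ for better actions $j$, and with $(a,b)=(i,j)$ for worse ones. This gives $\lambda_j\langle z_j,h\rangle\le0$ for every $j$, strictly for $j=k$. Hence $\langle p,h\rangle<0$, a contradiction.

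**Second part: necessity.** Given a balance, Carathéodory's theorem for cones lets us shrink its support to an independent set $I$ without changing $p$ or the signs. Order preservation gives $p\ne0$, so pairing with $p$ shows that the new weights $\lambda_j$ still sum to one.

The point $p$ has least norm in the affine hull of $(z_j)_{j\in I}$, so it depends only on $x_i$ and $(x_j)_{j\in I}$. For $k\notin I\cup\{i\}$, the equation $\langle p,z_k\rangle=\|p\|^2$ confines $x_k$ to a hyperplane. Exclude these null sets for all $i,I,k$. Then (L1) and (L2) hold with $L=1$, $p_1=p$, $S_1=I$ and $W_1=\mathrm{span}\{z_j-p:j\in I\}$.

By independence, some $\theta$ satisfies $c_je^{\langle z_j,\theta\rangle}=-\lambda_j$ on $I$. Let $\xi^*$ be its projection onto $W_1$. Up to a positive factor, $F_1$ has value $-1$, gradient $0$ and Hessian $-\sum_{j\in I}\lambda_jv_jv_j^\top$ at $\xi^*$.

Every linear relation among $(v_j)_{j\in I}$ is a multiple of $\lambda$. So if $y\in W_1$ is in the kernel of this Hessian, then $\langle v_j,y\rangle$ is constant on $I$. The constant equals $\sum_j\lambda_j\langle v_j,y\rangle=0$, so $y=0$. Thus (L3) holds, and Lemma 4 applies. ∎

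## B Proofs for Supporting Results

**Proof of Proposition 1.** The features are distinct and have equal norms, so non-domination holds. Consider the region $50\pi(1)\le\pi(3)\le\pi(2)$. It contains a neighborhood of $\theta=(1,2)$, where the scores are $(5,11,10)$.

Put $A=\pi(1)(r(1)-J)$ and $B=\pi(3)(J-r(3))$. By (2) with $i=2$, one step changes $\log(\pi(1)/\pi(3))$ by $\eta(18A-8B)$, and changes $\log(\pi(2)/\pi(3))$ by $\eta(10B-18A)$. In the region, $J-r(3)\ge\pi(2)\ge1/3$, so
$$18A\le126\,\pi(1)\le2.52\,\pi(3)<8B.$$
The region is therefore invariant, and $\pi(1)\le1/100$ on it. ∎

**Proof of Proposition 2.** Suppose that, at a vertex action, $(z_j)_{j\in N}$ is independent and every other difference is a nonnegative combination of these with total weight above one. Then $N$ is the visible set. If $\Gamma$ is its Gram matrix, the coefficients of $p$ are a positive multiple of $\Gamma^{-1}\mathbf 1$. So $\Gamma^{-1}\mathbf 1>0$ gives confluence, with $S=N$. We apply this to items 1–3.

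1. Take the changes of a single block. Then $\Gamma$ is block diagonal with blocks $\mathrm{Id}+\mathbf 1\mathbf 1^\top$.
2. Take the unit steps from a corner. Then $\Gamma=\mathrm{Id}$.
3. By symmetry, take the vertex $(1,\dots,d)$ and the differences $e_k-e_{k+1}$. The partial sums of any other difference are nonnegative integers, and these are its coefficients. Here $\Gamma$ is tridiagonal with entries $(-1,2,-1)$, and $(\Gamma^{-1}\mathbf 1)_k=k(d-k)/2$.

For item 4 with $d\ge2$, the differences visible from $e_1$ are $\pm e_k-e_1$ for $k\ge2$, and $p=-e_1$. A representation of $p$ gives equal weights to the two members of each pair, and an independent subfamily contains at most one full pair. So its nonzero weights are $1/2$ and $1/2$, and $S$ is the whole family. The case $d=1$ is immediate.

For item 5, the two adjacent vertices are the visible ones. The point $x_i+p$ is the crossing of the diagonals, which lies strictly between them.

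For the two-element subsets, the differences visible from $\{1,2\}$ are $e_b-e_a$ with $a\le2<b$. Their affine hull has least-norm point $p=\frac13(e_3+e_4+e_5)-\frac12(e_1+e_2)$. The independent representation
$$p=\tfrac13(e_4-e_1)+\tfrac13(e_5-e_1)+\tfrac12(e_3-e_2)-\tfrac16(e_3-e_1)$$
violates (b). ∎

**Proof of Corollary 1.** Suppose $X$ is confluent. By (a), the features visible from a vertex lie in a hyperplane, so there are at most $d$ of them. Every edge at that vertex carries one, so the convex hull is a simple polytope. It is also simplicial, by general position. A simple and simplicial polytope of dimension at least three is a simplex.

Since $K\ge d+2$, some feature lies in its interior. At a vertex $i$, take the linear functional equal to one on the $d$ edge vectors. Its minimum over the $z_j$ is positive and is attained at an interior feature, which is therefore visible. This gives $d+1$ visible actions, a contradiction. ∎

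**Proof of Proposition 3.** Vertices and visibility are decided by linear programming. The recursion has at most $d+1$ levels. Each level projects orthogonally to a span of original differences, so all numbers have polynomial size. It remains to test (b) and find $S$, given (a).

Let $\mathcal M$ be the connected component of $p$ in the linear matroid on $p$ and the $z_j$, and let $S'$ be its other elements. Independent representations of $p$ correspond to circuits through $p$, and these circuits cover exactly $\mathcal M$. We claim that (b) holds if and only if $\mathcal M$ is series–parallel and $p$ is a strictly positive combination of $(z_j)_{j\in S'}$. In that case $S=S'$.

Cut the affine space $\{\lambda\in\mathbb R^{S'}:\sum_j\lambda_jz_j=p\}$ by the hyperplanes $\lambda_j=0$. The vertices of this arrangement are the independent representations. Together with the hyperplane at infinity, it represents the dual of $\mathcal M$. We use two published facts. The number of bounded regions equals Crapo's invariant $\beta(\mathcal M^*)=\beta(\mathcal M)$ [14]. For a connected matroid with at least two elements, $\beta=1$ exactly when the matroid is series–parallel [13].

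If (b) holds, the region $\lambda>0$ is nonempty, and it is bounded because $\sum_j\lambda_j=1$. It is the only bounded region, because all vertices are nonnegative. Hence $\mathcal M$ is series–parallel.

Conversely, a series–parallel $\mathcal M$ is built from a two-element circuit through $p$ by series and parallel extensions at elements other than $p$ [13]. Each extension preserves the property that every $j$ has the same sign in all independent representations that use it, which is Duffin's observation [12]. Indeed, parallel vectors replace one another with a fixed factor, and elements in series have coefficients in a fixed ratio. A strictly positive representation is an average of nonnegative vertices, so all these signs are positive. This proves (b).

The component is found by linear algebra, and strict positivity is tested by linear programming. The series–parallel property is tested by repeatedly deleting parallel elements and contracting series elements. All of this takes polynomial time. ∎
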